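\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of Simultaneous Coverage for\\ Partially Observed Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curves recorded by sensors tend to be serially dependent and to have gaps. Bastian and Kutta (2026) showed that confidence intervals on a sufficiently fine grid of polynomial size can be interpolated to a simultaneous band for the mean of such curves. Their proof rests on high-dimensional central limit theorems, a Gaussian comparison theorem and an anti-concentration inequality. We replace all three by one elementary comparison, which we prove in full. The assumptions are theirs: four moments of the supremum norm, geometric physical dependence, missingness independent of the curves, a positive long-run variance, and H\"older conditions on means and increments. The increment condition has to include lag zero to guarantee a continuous Gaussian limit, but the coverage bound holds without it. Our proof also identifies the limiting coverage, which can exceed the nominal level, and the covariance that makes the band exact. For sub-Gaussian noise, the same comparison validates their multiscale tests at every significance level; the threshold test has to be recentered to be exact.
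\end{abstract}

\section{Introduction}

This article is concerned with simultaneous confidence bands (SCBs) in Functional Data Analysis. The data are curves $X_1(\cdot),\ldots,X_N(\cdot)$, such as daily profiles of a pollutant, and each of them is seen only while a sensor is working. Both the curves and the outages may be dependent from one day to the next. The task is to find a band of width $\mathcal O(N^{-1/2})$ that contains the entire mean function with prescribed asymptotic probability.

Estimation from independent, partially observed curves is studied by \citet{Kraus}. Bands for dependent curves with independent missingness patterns are constructed by \citet{SCH}. \citet{BK}, henceforth BK, allow dependence in both. Their Theorem 2.3 states that interpolating confidence intervals over a polynomial grid gives a valid SCB, with no trade-off between moments and smoothness. Its proof passes through seven lemmas. These draw on the Gaussian approximation of \citet{ZC18}, on an extension of it to small variances, and on the comparison and anti-concentration theorems of \citet{CCK15}. More recently, \citet{Bastian} has treated independent, fully observed curves with $2+\delta$ moments by a direct Lindeberg argument, combined with truncation and the same anti-concentration theorem. We know of no other proof for dependent, partially observed data.

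Our main contribution is \textit{a short and self-contained proof of the confidence band theorem of BK.} It rests on two observations. First, the Gaussian maxima in this problem are all taken from one fixed process. So it suffices to compare distribution functions up to a small fixed shift of the argument, and this requires neither anti-concentration nor a lower bound on variances. Second, the grid is only polynomially large and the supremum norm of the noise has a third moment. So powers of $\log N$ cost nothing, and the crudest bound on a Taylor remainder is good enough, without truncation or blocking. Beyond elementary probability, we use only the Kolmogorov--Chentsov criterion and Anderson's inequality.

The proof also yields \textit{the limiting coverage of the band.} The Gaussian process from which BK take their quantile is in general not the limit of the estimator, but that limit plus an independent term. Their band is therefore valid, as they claim, but it can be conservative. Removing the extra term makes it exact.

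Finally, \textit{the same comparison gives the null behavior of the multiscale tests} in Theorem 2.6 of BK, under their assumption of sub-Gaussian noise. We need neither their restriction to small significance levels nor their dependence condition on higher moments. Their assertion that the threshold test has exact level on the boundary of the hypothesis can fail when data are missing, and we prove it for a recentered statistic.

Section \ref{sec:math} contains the model, the results and a discussion of the sources of our method. All proofs are in the Supplement, where Sections \ref{sec:gauss} and \ref{sec:main} make up the complete proof of the confidence band theorem.

\subsection{Notation}

We write $|\cdot|_\infty$ for the supremum norm of a function on $[0,1]$ or of a vector, $\|\cdot\|_r$ for the $L^r$-norm of a random variable, and $\C[\cdot,\cdot]$ for covariance. The relation $a\lesssim b$ means $a\le Cb$, where $C$ does not depend on $N$, on time indices or on points of $[0,1]$. The long-run covariance of a stationary sequence of random functions $Z_i$ is
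\[
\sigma_Z(s,t):=\sum_{k\in\Z}\C[Z_0(s),Z_k(t)].
\]

\section{Mathematical Theory}\label{sec:math}

We treat confidence bands in Section \ref{sec:SCB} and multiscale statistics in Section \ref{sec:loc}. The models are those of BK.

\subsection{Simultaneous confidence bands}\label{sec:SCB}

Let $X_i=\mu+\varepsilon_i\in\mathcal C[0,1]$, where $\varepsilon_i$ is centered. The indicator $O_i(t)\in\{0,1\}$ records whether $X_i(t)$ is observed, and we put $Y_i:=O_iX_i$ and $\pi(t):=\E O_i(t)$. Noise and indicators are generated by measurable filters of i.i.d.\ innovations, as in \citet{Wu}:
\[
(\varepsilon_i(t),O_i(t))=(G_1(t,\F_i),G_2(t,\F_i)),\qquad \F_i=(\ldots,\eta_{i-1},\eta_i).
\]
The two sequences $(\varepsilon_i)$ and $(O_i)$ are independent of each other. For $i\ge0$, a prime on a function of $\F_i$ means that $\eta_0$ has been replaced by an independent copy. The following assumptions involve constants $\vartheta\in(0,1]$ and $\chi\in(0,1)$.

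\begin{enumerate}
\item[(A)] (Moments) $\E|\varepsilon_0|_\infty^4<\infty$.
\item[(B)] (Continuity) Both $\mu$ and $\pi$ are $\vartheta$-H\"older continuous, and $\pi$ is positive.
\item[(C)] (Dependence of functions) For $\zeta\in\{\varepsilon,O\}$ and $i\ge1$, we have $\|\zeta_i(t)-\zeta_i'(t)\|_3\lesssim\chi^i$.
\item[(D)] (Dependence of increments) For $\zeta\in\{\varepsilon,O\}$ and $i\ge0$, we have
\[
\|\zeta_i(t)-\zeta_i(s)-\zeta_i'(t)+\zeta_i'(s)\|_2\lesssim\chi^i|t-s|^\vartheta .
\]
\item[(E)] (Long-run variance) $\inf_t\sigma_\varepsilon(t,t)>0$.
\end{enumerate}

\begin{rem}(The lag zero in Assumption (D))
BK state (D) for $i\ge1$, but their continuity argument (Lemma A.3 there) also needs $i=0$. Without this lag, (D) is void for independent data, and the continuity assertion of their theorem is false; see Example \ref{ex:lag}. To cover both readings, we also prove the coverage assertion with (D) removed altogether.
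\end{rem}

Let $0\le t_1<\dots<t_p\le1$ be a grid whose gaps, including $t_1$ and $1-t_p$, are $\lesssim1/p$. Define
\[
\hat\pi(t):=\frac1N\sum_{i=1}^NO_i(t),\qquad
\hat\mu(t):=\frac{1}{N\hat\pi(t)}\sum_{i=1}^NY_i(t),\qquad
\widehat T_N:=\sqrt N\max_{j\le p}|\hat\mu(t_j)-\mu(t_j)|,
\]
where ratios with denominator zero are set to zero. For a function $g$, let $Lg$ be the piecewise linear interpolant of $g(t_1),\ldots,g(t_p)$, continued as a constant on $[0,t_1]$ and on $[t_p,1]$. Let $W$ and $V$ be centered Gaussian processes with
\begin{equation}\label{e:WV}
\C[W(s),W(t)]=\frac{\sigma_{O(\mu+\varepsilon)}(s,t)}{\pi(s)\pi(t)},\qquad
\C[V(s),V(t)]=\frac{\sigma_{O\varepsilon}(s,t)}{\pi(s)\pi(t)} .
\end{equation}
Since $O_i(\mu+\varepsilon_i)=Y_i$, the process $W$ is the one used by BK. Their band is
\[
\hat C^\pm(t):=L\hat\mu(t)\pm q_{1-\alpha}N^{-1/2},
\]
where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $|W|_\infty$. We denote its coverage probability by
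\[
P_N:=\PR\big(\hat C^-(t)\le\mu(t)\le\hat C^+(t)\text{ for all }t\in[0,1]\big).
\]
Part i) of the next result contains Theorem 2.3 of BK.

\begin{theo}\label{theo:SCB}
Let $\alpha\in(0,1)$ and $p\sim N^{C^*}$ with $C^*>1/(2\vartheta)$.
\begin{itemize}
\item[i)] Under (A)--(E), the processes $W$ and $V$ have continuous versions, $\widehat T_N\overset{d}{\to}|V|_\infty$, and
\[
\lim_{N\to\infty}P_N=\PR(|V|_\infty\le q_{1-\alpha})\ge1-\alpha .
\]
If the band is formed with the $(1-\alpha)$-quantile of $|V|_\infty$ instead, its coverage tends to $1-\alpha$.
\item[ii)] Under (A), (B), (C) and (E) alone, $\liminf_N P_N\ge1-\alpha$. Here $W$ is a separable version, and $q_{1-\alpha}$ may be infinite.
\end{itemize}
\end{theo}

The laws of $V$ and $W$ agree if $\mu\equiv0$ or $\pi\equiv1$. In general, the inequality in part i) cannot be replaced by an equality.

\begin{ex}(A conservative band)\label{ex:cons}
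Let $\mu\equiv1$, $\varepsilon_i\equiv r_i$ and $O_i\equiv b_i$, with symmetric random signs $r_i$ and Bernoulli$(1/2)$ variables $b_i$, all independent. Then (A)--(E) hold. The processes $V$ and $W$ are constant in $t$, with variances $2$ and $3$. For $\alpha=0.05$, the limiting coverage is about $0.984$. In particular, the convergence $\widehat T_N\overset{d}{\to}|W|_\infty$ stated by BK fails here. The discrepancy arises in their Lemma A.4, where the uncentered sum $N^{-1/2}\sum_iY_i$ is treated as bounded in probability.
\end{ex}

\begin{rem}(Related approaches)
The devices in our proof are known, and our point is how few of them the theorem requires. Proposition \ref{prop} uses Slepian's interpolation together with Stein's expansion for locally dependent sums. For this method see \citet{Roellin}, the simple approximation for independent vectors in Appendix I of \citet{CCK13}, and, closest to our use, Proposition 3.1 of \citet{ZC14}. The reduction to finite memory is standard; see for instance \citet{ZW}. Our test function is a function of the usual smooth maximum. A similar one appears in \citet{JPW}, who obtain sharp rates by a much longer argument. Writing the band through an interpolation operator follows \citet{Tsyawo} and \citet{Bastian}. Lemma \ref{lem:atoms} is a classical fact in the spirit of \citet{Ylvisaker}. From BK we keep the use of the Kolmogorov--Chentsov criterion and, in the next section, the separation of small and large scales, for which they build on \citet{KM}.
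\end{rem}

\subsection{Multiscale statistics}\label{sec:loc}

Now let $X_i=\mu_i+\varepsilon_i$, with the same noise and indicators, and fix a threshold $\Delta>0$. Put $U_l^k:=\sum_{i=l+1}^kO_iX_i$ and $w(n):=\sqrt n\log^2(eN/n)$. The statistics of BK for testing stationarity and threshold exceedance are
\[
\widehat M_N:=\max_{j\le p}\ \max_{1\le l\le k\le N-l}\frac{|U_{k-l}^k(t_j)-U_k^{k+l}(t_j)|}{\hat\pi(t_j)w(l)},\qquad
\widehat R_N:=\max_{j\le p}\ \max_{1\le l<k\le N}\frac{U_l^k(t_j)-(k-l)\Delta}{\hat\pi(t_j)w(k-l)} .
\]
As in their proofs, the absolute value is taken inside the maximum. The recentered statistic $\widetilde R_N$ is obtained by replacing the numerator in $\widehat R_N$ with $\sum_{i=l+1}^kO_i(t_j)(X_i(t_j)-\Delta)$. We strengthen (A) as BK do.
\begin{enumerate}
\item[(A')] (Moments) $\E\exp(|\varepsilon_0|_\infty^2)<\infty$.
\end{enumerate}
Let $B_W$ and $B_V$ be the $\mathcal C[0,1]$-valued Brownian motions whose values at time one have the laws of $W$ and $V$. For either of them, set
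\begin{align*}
\Phi(B)&:=\sup_{0<y\le\min(x,1-x)}\frac{|B(x+y,\cdot)-2B(x,\cdot)+B(x-y,\cdot)|_\infty}{\sqrt y\log^2(e/y)},\\
\Psi(B)&:=\sup_{0\le x<y\le1}\ \sup_{t}\frac{B(y,t)-B(x,t)}{\sqrt{y-x}\log^2(e/(y-x))}.
\end{align*}
Let $q^\Phi_{1-\alpha}$, $q^\Psi_{1-\alpha}$ and $\tilde q^{\,\Psi}_{1-\alpha}$ be the $(1-\alpha)$-quantiles of $\Phi(B_W)$, $\Psi(B_W)$ and $\Psi(B_V)$.

The process $W$ in \eqref{e:WV} depends on a fixed function $\mu$. If all $\mu_i$ agree, which is the case in which BK define $W$, we take their common value. Otherwise $\mu$ will be an upper bound for the $\mu_i$, and $\mu\equiv\Delta$ is always possible under the hypothesis of no exceedance.

\begin{theo}\label{theo:loc}
Assume (A') and (B)--(E). Let $\alpha\in(0,1)$ and $p\sim N^{C^*}$ with $C^*>0$.
\begin{itemize}
\item[i)] If $\mu_i=\mu$ for all $i$, then $\widehat M_N\overset{d}{\to}\Phi(B_W)$ and $\PR(\widehat M_N>q^\Phi_{1-\alpha})\to\alpha$.
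\item[ii)] If $\mu_i\le\mu\le\Delta$ for all $i$, then $\limsup_N\PR(\widehat R_N>q^\Psi_{1-\alpha})\le\alpha$.
\item[iii)] If $\mu_i\le\Delta$ for all $i$, then $\limsup_N\PR(\widetilde R_N>\tilde q^{\,\Psi}_{1-\alpha})\le\alpha$. This probability tends to $\alpha$ if $\mu_i\equiv\Delta$ for all $i$.
\end{itemize}
\end{theo}

\begin{rem}(Details on Theorem \ref{theo:loc})\label{rem:loc}
BK also assert that the probability in part ii) tends to $\alpha$ when $\mu_i\equiv\Delta$. For fully observed data this is part iii), since then $\widetilde R_N=\widehat R_N$ and $V$ has the law of $W$. With missing data it can fail, because $U_l^k$ has mean $(k-l)\pi\Delta$ and not $(k-l)\Delta$. In Example \ref{ex:cons} with $\Delta=1$ the probability tends to zero, as we check at the end of Section \ref{sec:multi}.
\end{rem}

\appendix
\section{Supplementary Material}

We call a centered process $Z_i(t)=H(t,\F_i)$ \emph{admissible} if, for some $\rho\in(0,1)$,
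\[
\sup_{\mathcal T\subset[0,1]\text{ finite}}\E\max_{t\in\mathcal T}|Z_0(t)|^3<\infty
\qquad\text{and}\qquad \|Z_i(t)-Z_i'(t)\|_2\lesssim\rho^i\quad(i\ge0).
\]
Under (A)--(C), the three processes
\[
Z^V_i:=O_i\varepsilon_i/\pi,\qquad Z_i^O:=O_i/\pi-1,\qquad Z_i^W:=Z_i^V+\mu Z_i^O
\]
are admissible. Indeed, $\mu$ and $1/\pi$ are bounded, and since $|O_i-O_i'|\in\{0,1\}$, we have at each $t$
\[
\|O_i\varepsilon_i-O_i'\varepsilon_i'\|_2\le\|\varepsilon_i-\varepsilon_i'\|_2+\|\varepsilon_i'\|_4\|O_i-O_i'\|_3^{3/4}\lesssim\chi^{3i/4}.
\]
The long-run covariances of $Z^V$ and $Z^W$ are the covariances of $V$ and $W$.

\subsection{Proofs: Gaussian Approximation}\label{sec:gauss}

For a square integrable sequence $\zeta_i=H(\F_i)$, put $\zeta_i^{(m)}:=\E[\zeta_i\mid\eta_{i-m},\ldots,\eta_i]$ for $m\ge0$ and $\zeta_i^{(-1)}:=\E\zeta_i$. Then $\zeta_k^{(k)}-\zeta_k^{(k-1)}=\E[\zeta_k-\zeta_k'\mid\eta_0,\ldots,\eta_k]$. Martingale convergence and stationarity therefore give
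\begin{equation}\label{e:memory}
\|\zeta_i-\zeta_i^{(m)}\|_2\le\sum_{k>m}\|\zeta_k-\zeta_k'\|_2,\qquad m\ge-1 .
\end{equation}
If $Z$ is admissible and $k\ge0$, then $Z_k^{(k-1)}(t)$ is centered and independent of $\F_0$. So \eqref{e:memory} implies
\begin{equation}\label{e:cov}
|\E[\zeta Z_k(t)]|\lesssim\|\zeta\|_2\,\rho^k\qquad\text{for every square integrable function $\zeta$ of $\F_0$.}
\end{equation}
In particular, $\gamma_k(s,t):=\C[Z_0(s),Z_k(t)]$ satisfies $|\gamma_k(s,t)|\lesssim\rho^{|k|}$, and $\sigma_Z$ is a bounded covariance function.

The next result is the core of the paper. For the confidence band, only the constant weights $\pm N^{-1/2}$ and $\pm N^{-1}$ are needed.

\begin{prop}\label{prop}
Let $Z$ be admissible, and let $\Gamma_1,\ldots,\Gamma_N$ be independent centered Gaussian processes with covariance $\sigma_Z$. For each $N$, take points $s_1,\ldots,s_d\in[0,1]$, where $\log d\lesssim\log N$. Take weights $a_{iu}$ that vanish for $i\notin\{1,\ldots,N\}$ and satisfy
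\begin{equation}\label{e:weights}
\max_{u\le d}\sum_{i\in\Z}|a_{i+1,u}-a_{iu}|\lesssim N^{-2/5}.
\end{equation}
Put $S_u:=\sum_ia_{iu}Z_i(s_u)$ and $S_u^*:=\sum_ia_{iu}\Gamma_i(s_u)$. Then, for every fixed $x\in\R$ and $\delta>0$,
\[
\PR\big(\max_uS_u\le x-\delta\big)\le\PR\big(\max_uS_u^*\le x+\delta\big)+o(1),
\]
and the same holds with $S$ and $S^*$ exchanged. Hence, if $\max_uS_u^*$ converges in distribution, then $\max_uS_u$ converges to the same limit.
\end{prop}

\begin{proof}
Let $m:=\lceil\log^2N\rceil$, so that $\rho^m$ and $e^{-m\delta}$ decay faster than every power of $N$.

\emph{Step 1: A test function.} For $y\in\R^d$, put
\[
h(y):=\sum_{u\le d}e^{m(y_u-x)},\qquad f(y):=e^{-h(y)} .
\]
We have $h\le de^{-m\delta}$ if $\max_uy_u\le x-\delta$, and $h\ge e^{m\delta}$ if $\max_uy_u>x+\delta$. So, uniformly in $y$,
\[
\I\{\max_uy_u\le x-\delta\}-o(1)\le f(y)\le\I\{\max_uy_u\le x+\delta\}+o(1),
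\]
and it suffices to prove that $\E f(S)-\E f(S^*)\to0$. The partial derivatives of $h$ of order $r$ are nonnegative and sum to $m^rh$. By the chain rule,
\begin{equation}\label{e:deriv}
\sum_{u_1,\ldots,u_r}|\partial_{u_1}\cdots\partial_{u_r}f|\le m^r(h+3h^2+h^3)e^{-h}\lesssim m^r,\qquad r=1,2,3 .
\end{equation}

\emph{Step 2: Finite memory and covariances.} Put $\xi_i:=(a_{iu}Z_i^{(m)}(s_u))_{u\le d}$ and $\tilde S:=\sum_i\xi_i$. The vector $\xi_i$ is centered and depends only on $\eta_{i-m},\ldots,\eta_i$. Condition \eqref{e:weights} implies $|a_{iu}|\lesssim N^{-2/5}$, so Jensen's inequality gives
\begin{equation}\label{e:third}
\E|\xi_i|_\infty^3\lesssim N^{-6/5}.
\end{equation}
By \eqref{e:memory}, $\|S_u-\tilde S_u\|_2\lesssim N\rho^m$, and hence $|\E f(S)-\E f(\tilde S)|\lesssim mdN\rho^m\to0$. By \eqref{e:weights},
\[
|\C[S_u,S_v]-\C[S^*_u,S^*_v]|
=\Big|\sum_k\gamma_k(s_u,s_v)\sum_ia_{iu}(a_{i+k,v}-a_{iv})\Big|
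\lesssim N^{-4/5}\sum_k|k|\rho^{|k|}.
\]
Passing from $S$ to $\tilde S$ changes each covariance by $\mathcal O(N^2\rho^m)$. So the covariance matrices $\tilde\Sigma$ of $\tilde S$ and $\Sigma^*$ of $S^*$ differ by $\mathcal O(N^{-4/5})$, uniformly over their entries.

\emph{Step 3: Interpolation.} Take $S^*$ independent of the innovations, and put $Q:=\tilde S\sin\theta+S^*\cos\theta$ for $\theta\in[0,\pi/2]$. Let $\langle\cdot,\cdot\rangle$ denote the entrywise inner product. Gaussian integration by parts in $S^*$ gives
\begin{equation}\label{e:interp}
\frac{\mathrm d}{\mathrm d\theta}\E f(Q)=\cos\theta\sum_{i=1}^N\E\langle\nabla f(Q),\xi_i\rangle-\sin\theta\cos\theta\,\langle\E\nabla^2f(Q),\Sigma^*\rangle .
\end{equation}
Fix $i$, and put $A_i:=\sum_{|k-i|\le2m}\xi_k$ and $Q_i:=Q-A_i\sin\theta$. By Taylor's formula, \eqref{e:deriv}, \eqref{e:third} and H\"older's inequality,
\[
\E\langle\nabla f(Q),\xi_i\rangle=\E\langle\nabla f(Q_i),\xi_i\rangle+\sin\theta\,\E\langle\nabla^2f(Q_i),\xi_iA_i^\top\rangle+\mathcal O(m^5N^{-6/5}).
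\]
If $|k-i|\le m$, the pair $(\xi_i,\xi_k)$ is independent of $Q_i$. If $|k-i|>m$, the centered vector $\xi_i$ is independent of $(\xi_k,Q_i)$. Thus the first expectation on the right vanishes, and the second equals $\langle\E\nabla^2f(Q_i),\E\xi_iA_i^\top\rangle$. Replacing $Q_i$ by $Q$ in this expression costs at most a constant times
\[
m^3\,\E|A_i|_\infty\cdot\E\big[|\xi_i|_\infty|A_i|_\infty\big]\lesssim m^5N^{-6/5}.
\]
Since $\sum_i\E\xi_iA_i^\top=\tilde\Sigma$, the derivative \eqref{e:interp} equals
\[
\sin\theta\cos\theta\,\langle\E\nabla^2f(Q),\tilde\Sigma-\Sigma^*\rangle+\mathcal O(m^5N^{-1/5})=\mathcal O(m^2N^{-4/5}+m^5N^{-1/5}),
\]
uniformly in $\theta$. Integrating over $\theta$ shows that $\E f(\tilde S)-\E f(S^*)\to0$.
\end{proof}

The remaining two lemmas concern only the Gaussian limits.

\begin{lem}\label{lem:VW}
Assume (A), (B), (C) and (E). Then $\Var W(t)\ge\Var V(t)\ge\sigma_\varepsilon(t,t)$, and for all $x$,
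\begin{equation}\label{e:anderson}
\PR\big(\max_j|V(t_j)|\le x\big)\ge\PR\big(\max_j|W(t_j)|\le x\big).
\end{equation}
If (D) holds as well, then $V$ and $W$ have continuous versions.
\end{lem}

\begin{proof}
The sequences $\varepsilon$ and $Z^O$ are centered and independent. So in each of the sums $Z^V=\varepsilon+\varepsilon Z^O$ and $Z^W=Z^V+\mu Z^O$, the two terms are uncorrelated at all lags and arguments, and their long-run covariances add. This gives the variance bounds. It also shows that $W$ has the law of $V$ plus an independent process. The inequality of \citet{Anderson} states that $\PR(\Gamma+y\in K)\le\PR(\Gamma\in K)$ for a centered Gaussian vector $\Gamma$, a symmetric closed convex set $K$ and any vector $y$. Conditioning on the independent summand yields \eqref{e:anderson}.

Now apply \eqref{e:memory} with $m=-1$ to the increments of $\varepsilon$ and $O$. By (B) and (D),
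\[
\|\varepsilon_0(t)-\varepsilon_0(s)\|_2+\|O_0(t)-O_0(s)\|_2\lesssim|t-s|^\vartheta .
\]
As $O$ and $\varepsilon$ are independent and $\mu$ and $1/\pi$ are H\"older continuous, it follows that $\|Z_0(t)-Z_0(s)\|_2\lesssim|t-s|^\vartheta$ for $Z\in\{Z^V,Z^W\}$. By \eqref{e:cov}, the autocovariance of $Z_i(t)-Z_i(s)$ at lag $k$ is $\mathcal O(|t-s|^\vartheta\rho^{|k|})$. Summing over $k$, we see that the increments of $V$ and $W$ have variance $\mathcal O(|t-s|^\vartheta)$. They are Gaussian, so their moments of order $2r$ are $\mathcal O(|t-s|^{r\vartheta})$. The Kolmogorov--Chentsov criterion applies once $r\vartheta>1$.
\end{proof}

\begin{lem}\label{lem:atoms}
Let $\Gamma$ be a centered Gaussian process on a set $K$.
\begin{itemize}
\item[i)] Let $\Var\Gamma(v)>0$ and $K_v:=\{u:\C[\Gamma(u),\Gamma(v)]>\frac12\Var\Gamma(v)\}$. The supremum of $\Gamma$ over a countable subset of $K_v$ has no atom in $\R$.
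\item[ii)] If $K$ is a compact metric space and $\Gamma$ has continuous paths, then $\max_K\Gamma$ has no atom in $(0,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
i) Write $\Gamma(u)=b(u)\Gamma(v)+\Gamma^\perp(u)$, where $\Gamma^\perp$ is independent of $\Gamma(v)$ and $b>1/2$ on $K_v$. Given $\Gamma^\perp$, the supremum takes any given finite value for at most one value of $\Gamma(v)$.

ii) A continuous Gaussian process has a continuous covariance. So the sets $K_v$ are open, and countably many of them cover $\{u:\Var\Gamma(u)>0\}$. Off this set, $\Gamma$ vanishes identically almost surely. A positive maximum therefore equals the supremum over one of these countably many $K_v$. Apply i) to a countable dense subset of each.
\end{proof}

\subsection{Proof: Theorem \ref{theo:SCB} i)}\label{sec:main}

\begin{proof}
Continuity was shown in Lemma \ref{lem:VW}. Apply Proposition \ref{prop} to $Z^O$, using each grid point once with weight $1/N$ and once with weight $-1/N$. The $2p$ Gaussian variables $S_u^*$ have variance $\mathcal O(1/N)$, so their maximum tends to zero in probability by a union bound. Hence
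\begin{equation}\label{e:pi}
\max_j|\hat\pi(t_j)/\pi(t_j)-1|=o_\PR(1).
\end{equation}
Wherever $\hat\pi>0$, we have $\hat\mu-\mu=(\pi/\hat\pi)N^{-1}\sum_iZ_i^V$. Therefore
\begin{equation}\label{e:T}
\widehat T_N=(1+o_\PR(1))\,T_N+o_\PR(1),\qquad T_N:=\max_j\Big|N^{-1/2}\sum_{i=1}^NZ_i^V(t_j)\Big| .
\end{equation}
Next apply Proposition \ref{prop} to $Z^V$ with weights $\pm N^{-1/2}$. The Gaussian maximum has the law of $\max_j|V(t_j)|$, which tends to $|V|_\infty$ by continuity. So $T_N$ and $\widehat T_N$ converge in distribution to $|V|_\infty$.

The band covers $\mu$ exactly when $\sqrt N|L\hat\mu-\mu|_\infty\le q_{1-\alpha}$. An interpolant attains its supremum norm on the grid, so $\sqrt N|L\hat\mu-L\mu|_\infty=\widehat T_N$, and
\begin{equation}\label{e:L}
\Big|\sqrt N|L\hat\mu-\mu|_\infty-\widehat T_N\Big|\le\sqrt N|L\mu-\mu|_\infty\lesssim\sqrt Np^{-\vartheta}\to0 .
\end{equation}
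The variable $|V|_\infty$ is almost surely positive by Lemma \ref{lem:VW}. By Lemma \ref{lem:atoms} ii), applied to $\pm V(t)$ on $[0,1]\times\{\pm\}$, its distribution function is thus continuous. It follows that a band of half-width $qN^{-1/2}$ has limiting coverage $\PR(|V|_\infty\le q)$, for every $q$. This limit equals $1-\alpha$ at the $(1-\alpha)$-quantile of $|V|_\infty$. Finally, by \eqref{e:anderson},
\[
\PR(|V|_\infty\le q_{1-\alpha})=\lim_N\PR\big(\max_j|V(t_j)|\le q_{1-\alpha}\big)\ge\PR(|W|_\infty\le q_{1-\alpha})\ge1-\alpha .\qedhere
\]
\end{proof}

\subsection{Proofs: Multiscale Statistics}\label{sec:multi}

\begin{proof}[Proof of Theorem \ref{theo:loc}]
Let $(Z,B)$ be $(Z^W,B_W)$ or $(Z^V,B_V)$. With $D_l^k:=\sum_{i=l+1}^kZ_i$, define
\[
\Phi_N(Z):=\max_{j,k,l}\frac{|D_{k-l}^k(t_j)-D_k^{k+l}(t_j)|}{w(l)},\qquad
\Psi_N(Z):=\max_{j,k,l}\frac{(D_l^k(t_j))^+}{w(k-l)},
\]
over the index ranges of $\widehat M_N$ and $\widehat R_N$. We call the argument of $w$ the scale. We first show that
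\begin{equation}\label{e:multi}
\Phi_N(Z)\overset d\to\Phi(B),\qquad\Psi_N(Z)\overset d\to\Psi(B).
\end{equation}

\emph{Step 1: Small scales.} The variable $Z_i(t)$ is centered and $|Z_i(t)|\lesssim1+|\varepsilon_i|_\infty$. So (A') gives $\E e^{\lambda Z_i(t)}\le e^{C\lambda^2}$ for all $\lambda\in\R$. By Jensen's inequality, the same holds for $Z_i^{(m)}(t)$, where $m=\lceil\log^2N\rceil$. These variables are independent within each residue class of $i$ modulo $m+1$. H\"older's inequality over the classes yields
\[
\E\exp\Big(\lambda\sum_{i=l+1}^kZ_i^{(m)}(t)\Big)\le\exp\big(C(m+1)(k-l)\lambda^2\big).
\]
Moreover, $\E\sum_{i\le N,\,j\le p}|Z_i(t_j)-Z_i^{(m)}(t_j)|\lesssim Np\rho^m\to0$. Chernoff's bound and a union bound over at most $pN^2$ triples give
\begin{equation}\label{e:small}
\max_{j\le p}\ \max_{0\le l<k\le N}\frac{|D_l^k(t_j)|}{\sqrt{k-l}}=\mathcal O_\PR\big(\sqrt{m\log N}\big)=\mathcal O_\PR(\log^{3/2}N).
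\end{equation}
For $n\le N^{4/5}$ we have $w(n)\ge\sqrt n\,(\log N)^2/25$. So these scales contribute $o_\PR(1)$ to both maxima.

\emph{Step 2: Large scales.} For scales above $N^{4/5}$, the weights
\[
\pm\frac{\I\{k-l<i\le k\}-\I\{k<i\le k+l\}}{w(l)}\qquad\text{and}\qquad\frac{\I\{l<i\le k\}}{w(k-l)}
\]
satisfy \eqref{e:weights}. Apply Proposition \ref{prop} with $\Gamma_i=\sqrt N\,(B(i/N,\cdot)-B((i-1)/N,\cdot))$. The Gaussian maxima are then the suprema defining $\Phi(B)$ and $\Psi(B)$, restricted to finite sets that become dense as $N\to\infty$.

We use L\'evy's bound, which says that almost surely
\[
\sup_{0\le x<y\le1}\frac{|B(y,\cdot)-B(x,\cdot)|_\infty}{\sqrt{(y-x)\log(e/(y-x))}}<\infty .
\]
It is proved as in the scalar case. By Fernique's theorem \citep[Chapter 3]{LT}, $\E\exp(c|B(1,\cdot)|_\infty^2)<\infty$ for some $c>0$. By the Borel--Cantelli lemma, the increments over dyadic intervals of length $2^{-n}$ are then uniformly $\mathcal O(\sqrt{n2^{-n}})$, and one sums these over a dyadic decomposition of $[x,y]$.

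Consequently, the ratios in $\Phi(B)$ and $\Psi(B)$, indexed by $(x,y,t)$ and for $\Phi$ also by a sign, extend by zero at scale zero to continuous Gaussian processes on compact sets. The restricted maxima thus converge almost surely to $\Phi(B)$ and $\Psi(B)$. These limits are almost surely positive, because $x\mapsto B(x,0)$ is a nondegenerate Brownian motion. Together with Step 1, this proves \eqref{e:multi}. By Lemma \ref{lem:atoms} ii), both limits have continuous distribution functions and positive quantiles.

\emph{Step 3: The three tests.} By \eqref{e:pi}, we may replace $\hat\pi$ with $\pi$ at the cost of a factor $1+o_\PR(1)$, uniformly over the grid. After this replacement, the following holds.
\begin{itemize}
\item[i)] Since $O_iX_i=\pi Z_i^W+\pi\mu$, the statistic equals $\Phi_N(Z^W)$.
\item[ii)] Since $\pi\mu\le\Delta$, we have $O_iX_i-\Delta\le O_i(\mu+\varepsilon_i)-\pi\mu=\pi Z_i^W$. So the statistic is at most $\Psi_N(Z^W)$.
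\item[iii)] Since $O_i(X_i-\Delta)\le\pi Z_i^V$, the positive part of the statistic is at most $\Psi_N(Z^V)$. Equality holds if $\mu_i\equiv\Delta$.
\end{itemize}
All claims now follow from \eqref{e:multi}.
\end{proof}

In Example \ref{ex:cons} with $\Delta=1$, we have $U_l^k-(k-l)\Delta=\frac12(D_l^k-(k-l))$ with $Z=Z^W$. By \eqref{e:small}, this is negative at all scales above $N^{4/5}$, with probability tending to one. The other scales contribute at most $o_\PR(1)$. Hence $\PR(\widehat R_N>q^\Psi_{1-\alpha})\to0$, as stated in Remark \ref{rem:loc}.

\subsection{Confidence bands without Assumption (D)}

\begin{proof}[Proof of Theorem \ref{theo:SCB} ii)]
We may assume that $q:=q_{1-\alpha}$ is finite. Then $W$ is bounded with positive probability. A separable centered Gaussian process with this property is a totally bounded subset of $L^2(\PR)$; this follows from the zero-one law, Fernique's theorem and Sudakov's minoration \citep[Chapter 3]{LT}. By separability, $|W|_\infty$ is the supremum of a countable family of variables $\pm W(t)$. Their variances are bounded below by Lemma \ref{lem:VW}, so each set $K_v$ of Lemma \ref{lem:atoms} contains all members of the family within a fixed $L^2$-distance of its center. Finitely many $K_v$ therefore cover the family. By Lemma \ref{lem:atoms} i), $|W|_\infty$ has no finite atom, and so $\PR(|W|_\infty<q)\ge1-\alpha$.

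Relations \eqref{e:anderson}--\eqref{e:L} did not use (D). Together with Proposition \ref{prop}, they give for every $\delta>0$
\begin{align*}
\liminf_NP_N&\ge\liminf_N\PR(T_N\le q-\delta)\\
&\ge\liminf_N\PR\big(\max_j|V(t_j)|\le q-2\delta\big)\ge\PR(|W|_\infty\le q-2\delta).
\end{align*}
Now let $\delta\downarrow0$.
\end{proof}

\begin{ex}(Continuity needs the lag zero)\label{ex:lag}
We use a standard construction with disjoint bumps. Let $g_k$ be the tent function of height one on $[2^{-k},2^{-k+1}]$, let $r_{ik}$ be independent symmetric signs, and put
\[
\mu\equiv0,\qquad O_i\equiv1,\qquad\varepsilon_i(t):=r_{i0}+\sum_{k\ge1}\frac{r_{ik}\,g_k(t)}{\log^{1/4}(k+1)} .
\]
These curves are i.i.d., continuous and uniformly bounded, with variance at least one. So (A), (B), (C) and (E) hold, and (D) holds for all $i\ge1$. At the peak of $g_k$, the process $W$ equals $\nu_0+\nu_k/\log^{1/4}(k+1)$, where the $\nu_k$ are independent standard normal variables. Since $\limsup_k\nu_k/\sqrt{2\log k}=1$, every version of $W$ is almost surely unbounded.
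\end{ex}

\end{document}
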